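# Min-max Capacitated Path Covers with Single Trips and Multiple Depots Are NP-Hard to Approximate Below 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper raises from 2 to 3 the inapproximability bound for the min-max capacitated path cover problem with single trips and multiple depots. For every fixed capacity $Q\ge3$, no performance ratio less than 3 is achievable in polynomial time unless $\mathbf{NP}=\mathbf{P}$, even in the Euclidean plane and without service times. In general metrics, the bound survives when the fleet may be enlarged by a small constant fraction. We show that the constant 3 is exact in two settings. For instances without service times in which every customer location holds at least $2Q$ customers, the bound still applies, and we give a 3-approximation algorithm. For $Q=3$, with arbitrary metrics and service times, the optimum value can be estimated within a factor of 3 in polynomial time. This last algorithm returns a value but no routes, and rests on an inequality of Tutte–Berge type for partitions of a graph into paths with at most three vertices.

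**Keywords:** inapproximability, capacity constraint, min-max, path cover, multiple depots

## 1 Introduction

When relief supplies are sent out from several warehouses, a delivery plan is judged by the time at which its last customer is serviced. Xu and Xu [16] modeled this task by min-max capacitated path covers. One of their four models has several depots and allows each vehicle a single trip. For this model they obtained only a bi-criteria algorithm, together with an inapproximability bound of 2.

We ask how far these results can be improved. The model is called the Min-max Capacitated Path Cover Problem with Single Trips and Multiple Depots (CPCPST-MD). An instance is a tuple $\mathcal I=(G,D,J,w,h,k,Q)$. The vertices of the complete graph $G$ are the depots $D$ and the customers $J$. The traveling times $w$ form a metric, in which zero distances are allowed as in [16], and $h(v)\ge0$ is the service time of customer $v$. There are $k$ vehicles of capacity $Q$, with $kQ\ge|J|\ge1$.

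A *route* is a path that starts at any depot and then services at most $Q$ customers. Its cost is its traveling time plus the service times of its customers. A feasible solution consists of at most $k$ routes that together service each customer once. We minimize the largest cost of a route, and write $opt(\mathcal I)$ for the minimum.

An algorithm has *bi-criteria ratio* $(\alpha,\beta)$ if it services all customers by at most $\beta k$ routes, each of cost at most $\alpha\cdot opt(\mathcal I)$. An *$\alpha$-estimation algorithm* returns a number between $opt(\mathcal I)$ and $\alpha\cdot opt(\mathcal I)$. A *site* is a maximal set of customers at distance zero from one another. We call $\mathcal I$ a *bulk instance* if $h=0$ and every site has at least $2Q$ customers, so that each location needs at least two full loads.

**Related work.** For the min-max CPCPST-MD, Xu and Xu [16] achieved the bi-criteria ratio $(5+\epsilon,2)$, and excluded ratios less than 2 by a reduction from three-dimensional matching (3DM). Xu, Xu and Li [17] gave a 7-approximation algorithm, again with the lower bound 2. Later work includes improved bounds for several min-max tree, cycle and path cover problems [18], and a constant ratio for capacitated tree covers [2]. We know of no earlier inapproximability bound above 2 for the min-max CPCPST-MD.

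Our estimation algorithm involves partitions of a graph into paths with at most three vertices. Minimizing the number of such paths is NP-hard [11], and has been studied through approximation algorithms [1]. Sufficient conditions that count components are known for other path factors [5].

**Our results.** We prove the following.

1. For every fixed $Q\ge3$, it is NP-hard to approximate or estimate the min-max CPCPST-MD within any ratio less than 3, even in the Euclidean plane with $h=0$. (See Section 2.1.)
2. There is a constant $\delta>0$ such that, for every fixed $Q\ge 3$ and $\epsilon>0$, the bi-criteria ratio $(3-\epsilon,1+\delta)$ is NP-hard to achieve in general metrics, even on bulk instances. Bulk instances admit a 3-approximation algorithm, so their best ratio is exactly 3 unless $\mathbf{NP}=\mathbf{P}$. (See Sections 2.2 and 3.)
3. For $Q=3$, there is a polynomial-time 3-estimation algorithm for all metrics and service times. Hence no gap reduction can improve the constant 3 at this capacity unless $\mathbf{NP}=\mathbf{P}$. (See Sections 4 and 5.)
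4. If each vehicle must return to its depot, results 1 and 3 hold with the ratio 2 in place of 3. (See Section 6.)

The condition $Q\ge3$ is necessary, since for $Q\le2$ each candidate value of the optimum can be tested by a maximum matching.

Our reductions use the fact that, when $kQ=|J|$, every vehicle must be full. If cheap routes cannot cross certain borders, this gives a congruence modulo $Q$ inside each border. We also use several known ideas. Chains of points in the plane appear in the clustering reductions of Feder and Greene [6]. Threshold graphs follow Hochbaum and Shmoys [9], and shifting loads along a tree follows Khuller and Sussmann [10]. Section 4 adapts the blossoms of Edmonds [4].

## 2 Inapproximability Results

Both reductions rely on the following consequence of the triangle inequality.

$(\ast)$ *If two customers are at distance at least 2 from each other, and each is at distance at least 1 from every depot, then any route servicing both costs at least 3.*

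To build cheap solutions, we use a simple packing lemma.

**Lemma 1.** *Suppose that $n$ customers are placed at the nodes of a rooted tree, and that every node with $j$ children holds at least $j(Q-1)$ customers. In polynomial time, the customers can be partitioned into $\lceil n/Q\rceil$ groups of size at most $Q$, each drawn from one node or from two adjacent nodes.*

*Proof.* Process children before their parents. At each node, divide its remaining customers into groups of size $Q$ and at most one incomplete group. Unless the node is the root, complete that group with at most $Q-1$ customers of the parent. By assumption, the parent has enough customers for all its children. At most one group, at the root, stays incomplete. □

A 3DM instance consists of disjoint sets $A_1,A_2,A_3$ with $N$ elements each, and a set $\mathcal M\subseteq A_1\times A_2\times A_3$ of triples. A matching is a set of disjoint triples, and it is perfect if it has $N$ triples. Given $Q\ge3$, set
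$$m_e=1\ \text{ for } e\in A_1\cup A_2,\qquad m_e=Q-2\ \text{ for } e\in A_3 .$$
Thus $0<m_e<Q$, and $\sum_{e\in\tau}m_e=Q$ for every triple $\tau$.

### 2.1 Inapproximability in the Euclidean Plane

**Theorem 1.** *For every fixed $Q\ge3$, it is NP-hard to distinguish min-max CPCPST-MD instances with $opt(\mathcal I)\le1$ from those with $opt(\mathcal I)\ge3$, even if $h=0$ and all vertices lie at integer points of the Euclidean plane. Hence, unless $\mathbf{NP}=\mathbf{P}$, these instances admit no polynomial-time $(3-\epsilon)$-approximation or $(3-\epsilon)$-estimation algorithm for any $\epsilon>0$.*

*Proof.* Dyer and Frieze [3] proved that deciding whether a 3DM instance has a perfect matching is NP-complete even if the incidence graph of elements and triples is planar and each element $e$ lies in $d_e\in\{2,3\}$ triples. A planar graph of maximum degree at most 4 can be drawn in polynomial time on a grid of polynomial size, with its vertices at distinct grid points and its edges along internally disjoint grid paths [14, 15].

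Take such a drawing of the incidence graph, and scale it by 6. It now consists of axis-parallel *segments* of length 6 that join points of $(6\mathbb Z)^2$, which we call *corners*. Let $\Gamma$ be the graph whose nodes are the integer points of the drawing, and whose edges are its pieces of unit length. The maximum degree of $\Gamma$ is 3.

For each incidence $e\in\tau$, choose one segment on the path between $e$ and $\tau$. Call its midpoint the *gate* $g(e,\tau)$, and call the two neighbors of the gate its *guards*. Deleting all gates splits $\Gamma$ into trees, called *regions*. There is one region $R_e$ for each element, and one region $R_\tau$ for each triple.

Define $\mathcal I$ as follows.

- Place a depot at every node of $\Gamma$ except the guards.
- Place $m_e$ customers at each gate $g(e,\tau)$, and $3Q$ customers at every other node.
- At the node representing each element $e$, add $s_e$ customers, where $0\le s_e<Q$ and
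$$s_e\equiv(1-d_e)m_e \pmod Q. \tag{1}$$

Modulo $Q$, we have $|J|\equiv\sum_e(s_e+d_em_e)\equiv\sum_e m_e=NQ$. Thus $Q$ divides $|J|$. Set $k=|J|/Q$.

On one hand, suppose that there is a perfect matching. Attach $g(e,\tau)$ as a leaf to $R_\tau$ if $\tau$ is in the matching, and to $R_e$ otherwise. Then $R_\tau$ receives $0$ or $Q$ gate customers, and $R_e$ receives $(d_e-1)m_e$ of them. By (1), each resulting tree holds a multiple of $Q$ customers.

Root each tree at a node that is not a gate, and apply Lemma 1. This gives $k$ groups in total. No two guards are adjacent, so every edge of $\Gamma$ has a depot at one of its ends. Hence each group can be serviced at cost at most 1, and $opt(\mathcal I)\le1$.

On the other hand, suppose that there is a feasible solution of cost less than 3. We need two facts about distances.

(a) *A node at distance less than 3 from the midpoint of a segment lies in the interior of that segment.* Indeed, let the midpoint be $(6i+3,6j)$. The first coordinate of the node lies strictly between $6i$ and $6i+6$. Its second coordinate must then be a multiple of 6, and so equals $6j$. Vertical segments are symmetric.

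(b) *Two nodes of different regions at distance less than 3 are the guards of one gate.* By (a), neither node is a midpoint, since a segment without a gate lies in one region. So each node is at most two steps along a segment from a corner of its own region. These two corners are distinct, and differ by at least 6 in some coordinate. In that coordinate the nodes differ by at most 2. Hence the corners differ by exactly 6, and each node is displaced by two steps toward the other. Their other coordinates are multiples of 6, and therefore agree. The nodes are thus the two neighbors of a midpoint, which must be a gate.

Customers on a common route are at distance less than 3. The guards of a gate are at distance 2 from each other, and at distance at least 1 from every depot. By (b) and $(\ast)$, no route services two regions. By (a), a route that services $g(e,\tau)$ services no other gate, and no region other than $R_e$ or $R_\tau$.

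Since $kQ=|J|$, every route services exactly $Q$ customers. Since $m_e<Q$, every route services exactly one region, to which we assign it. The routes assigned to a region service all of its customers, and their total load is a multiple of $Q$.

The region $R_\tau$ holds a multiple of $Q$ customers, and its three gates hold $Q$ customers in total. So its routes take either all of these gate customers or none. Call $\tau$ *chosen* in the first case, and let $n_e$ be the number of chosen triples containing $e$. The routes of $R_e$ take exactly $(d_e-n_e)m_e$ gate customers. By (1),
$$(1-n_e)\,m_e\equiv0\pmod Q .$$
As $0<m_e<Q$, we get $n_e\ge1$ for every element. For $e\in A_1$, we have $m_e=1$ and $n_e\le3\le Q$, so $n_e=1$. Therefore exactly $N$ triples are chosen, and they cover all $3N$ elements. They form a perfect matching. □

Coinciding points are not essential. Moving every vertex by at most $\eta$ changes the cost of a route by at most $2Q\eta$, so the bound $3-\epsilon$ also holds for distinct rational points.

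### 2.2 Inapproximability with Extra Vehicles

**Theorem 2.** *There is a constant $\delta>0$ with the following property. Unless $\mathbf{NP}=\mathbf{P}$, for every fixed $Q\ge3$ and $\epsilon>0$, no polynomial-time algorithm achieves the bi-criteria ratio $(3-\epsilon,1+\delta)$ for the min-max CPCPST-MD in general metrics, even on bulk instances.*

*Proof.* Petrank [13] proved that there are constants $\gamma>0$ and $\Delta$ for which the following is NP-hard: given a 3DM instance with every element in at most $\Delta$ triples, distinguish the case that it has a perfect matching from the case that every matching has at most $(1-\gamma)N$ triples. We may assume that every element lies in some triple.

Take the incidence graph, and attach three *pendant* nodes to each element node. Let $w$ be the shortest path metric for unit edge lengths, truncated at 3, and let $h=0$. Place

- a depot and $3(Q-1)+m_e$ customers at each element node $e$;
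- $2Q$ customers at each triple node;
- $2Q+1$ customers at each pendant node.

Since $Q\ge3$, this is a bulk instance. Set $k=28N+2|\mathcal M|$, so that $k\le(28+2\Delta)N$. Let $\delta=\gamma/(84+6\Delta)$.

Suppose that there is a perfect matching. Each of the $9N$ pendant nodes, together with $Q-1$ customers of its element, fills three routes. Each triple outside the matching fills two routes. Each triple $\tau$ in the matching uses three routes: for each $e\in\tau$, one route takes the remaining $m_e$ customers of $e$ and $Q-m_e$ customers of $\tau$. These are $k$ routes of cost 1.

Conversely, suppose that at most $(1+\delta)k$ nonempty routes, each of cost less than 3, service all customers. By $(\ast)$, a route services at most one node without a depot. If it services such a node, assign the route to that node. As the graph is bipartite, every element node serviced by the route is adjacent to it.

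Any other route services one element node, or two element nodes at distance 2. Assign it to a triple containing these elements. Thus every route services only its assigned node and neighbors of that node.

Each pendant node is assigned at least three routes, and each triple node at least two. Call such a node *rich* if it is assigned more. The number of rich nodes is at most
$$(1+\delta)k-27N-2|\mathcal M|=N+\delta k .$$
The routes of a pendant node that is not rich have room for only $Q-1$ customers of its element. The routes of a triple node that is not rich have no room for element customers. Since each element node has more than $3(Q-1)$ customers, it has a rich neighbor.

Take the rich triples, and for each rich pendant node take any triple containing its element. We obtain $N+s$ triples that cover all elements, where $0\le s\le\delta k$. List them in any order, and discard each triple that meets an earlier one. A discarded triple covers at most two new elements, so at most $3s$ triples are discarded. What remains is a matching of size at least
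$$N-2s\ge N-2\delta k>(1-\gamma)N.$$
An algorithm with bi-criteria ratio $(3-\epsilon,1+\delta)$ would therefore distinguish the two cases. □

## 3 Approximation Algorithm for Bulk Instances

In this section, we match the constant 3 of Theorem 2. Let $r(v)=\min_{d\in D}w(d,v)$. For $\lambda\ge0$, let $G(\lambda)$ be the graph on the sites in which two sites are adjacent if their distance is at most $\lambda$. For a component $K$ of $G(\lambda)$, let $n(K)$ be its number of customers.

**Algorithm 1** (Bulk instances)**.**
Input: a bulk instance $\mathcal I$.
Output: at most $k$ routes.

1. Among the values $r(v)$ and $w(u,v)$ with $u,v\in J$, find the smallest $\lambda$ such that $\lambda\ge\max_{v\in J}r(v)$ and $\sum_K\lceil n(K)/Q\rceil\le k$, where $K$ ranges over the components of $G(\lambda)$.
2. Take a rooted spanning tree of each component, and order the children of every node. Form a new tree, in which the parent of a non-root site is its next sibling if it has one, and its old parent otherwise.
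3. Apply Lemma 1 to each new tree. Service each group by starting at the depot nearest to one of its sites, and visiting that site first.

**Theorem 3.** *Algorithm 1 achieves a performance ratio of 3 in polynomial time on bulk instances, for every $Q$.*

*Proof.* We have $\max_v r(v)\le opt(\mathcal I)$, and every optimal route stays within one component of $G(opt(\mathcal I))$. Hence the largest candidate not exceeding $opt(\mathcal I)$ passes the test of Step 1, and $\lambda\le opt(\mathcal I)$.

In a new tree, a site has at most two children, namely its previous sibling and its last old child. It holds at least $2Q$ customers, so Lemma 1 applies and gives at most $k$ groups in total. Adjacent sites of a new tree are at distance at most $2\lambda$. Each route therefore costs at most $\lambda+2\lambda\le3\,opt(\mathcal I)$. □

## 4 Partitioning into Short Paths

To handle all instances with $Q=3$, we need a result about graphs. For a graph $H$, let $\pi(H)$ be the least number of disjoint paths, each with at most three vertices, that cover $V(H)$. For $X\subseteq V(H)$, define
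$$\sigma(X)=\sum_{K}\lceil |K|/3\rceil ,$$
where $K$ ranges over the components of the induced graph $H[X]$. We will show that $\pi(H)\le\max_X\sigma(X)$. If 3 is replaced by 2 in both definitions, the two sides are equal, by the Tutte–Berge formula.

A *triad* is a path $(x,c,y)$, not necessarily induced, with *center* $c$ and *ends* $x,y$. A *factor* of a vertex set is a set of disjoint triads that cover exactly that set. We call a nonempty vertex set $B$ a *blossom* if:

- (B1) $B-v$ has a factor for every $v\in B$;
- (B2) whenever two new leaves are attached to vertices of $B$, possibly to the same vertex, the set consisting of $B$ and the two leaves has a factor.

A single vertex is a blossom. Every blossom induces a connected graph. Otherwise, (B1) would force the order of each component to be both 1 and 0 modulo 3.

**Lemma 2.** *Suppose that $3j+1$ disjoint blossoms, where $j\ge1$, are arranged in a cycle, with an edge between every two consecutive ones. Then their union is a blossom.*

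*Proof.* A *chain* is a sequence of disjoint blossoms with an edge between every two consecutive ones, and its length is its number of blossoms. The union of a chain $B',B,B''$ has a factor. To see this, take $u'\in B'$ and $u''\in B''$ with neighbors in $B$. Apply (B1) to $B'-u'$ and $B''-u''$, and apply (B2) to $B$ with the leaves $u',u''$. Hence the union of any chain whose length is a multiple of 3 has a factor.

For (B1), let $v$ lie in the blossom $B$ of the cycle. Then $B-v$ has a factor, and the other blossoms form a chain of length $3j$.

For (B2), regard the new leaves as one-vertex blossoms $L,L'$, attached to blossoms $B,B'$ of the cycle. If $B=B'$, use the chain $L,B,L'$ and the chain of the other $3j$ blossoms. Otherwise, removing $B$ and $B'$ leaves two possibly empty chains $C_1,C_2$, whose lengths sum to $3j-1$. Up to symmetry, these lengths are $(1,1)$ or $(2,0)$ modulo 3. In the first case, use the chains $L,B,C_1$ and $L',B',C_2$. In the second case, use the chains $L,B,C_1,B',L'$ and $C_2$. □

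A *link* between two blossoms is a path $(u,s,t,u')$ with $u$ in one and $u'$ in the other. A *blossom tree* consists of disjoint blossoms and links that form the nodes and edges of a tree, where the two interior vertices of each link lie in no blossom and in no other link. We write $T$ for its vertex set, and $O$ for the union of its blossoms.

For every $o\in O$, the set $T-o$ has the following *standard factor*. Root the tree at the blossom containing $o$, and take a factor of that blossom minus $o$. For every other blossom $B$, let $(u,s,t,u')$ be the link from its parent, with $u'\in B$. Take the *link triad* $(s,t,u')$ and a factor of $B-u'$.

The next lemma is the main step. For a set $\mathcal B$ of triads, $V(\mathcal B)$ denotes the set of their vertices.

**Lemma 3.** *Let $a$ be a vertex of a graph $H$ such that $V(H)-a$ has a factor. Then there are a factor $M$ of $V(H)-a$, a vertex set $X$ containing $a$, and a set $\mathcal B\subseteq M$, such that:*

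1. *Each component $K$ of $H[X]$ has a vertex $b_K$, called its base, such that $K-b_K$ is a union of triads of $M\setminus\mathcal B$. Each base is either $a$ or an end of a triad of $\mathcal B$.*
2. *Every neighbor of a vertex of $X$ lies in $X\cup V(\mathcal B)$.*
3. *$H[X]$ has exactly $|\mathcal B|+1$ components.*
4. *$V(H)-v$ has a factor for every $v\in X$.*

*Proof.* We use induction on $|V(H)|$. Consider the blossom trees with $a\in O$ for which $U=V(H)\setminus T$ has a factor. The single blossom $\{a\}$ is one of them. Choose one with $|T|$ largest and, subject to this, with the fewest blossoms.

No edge joins two of its blossoms. Such an edge and the $j$ links between them would close a cycle of $j+1$ blossoms and $2j$ single vertices. By Lemma 2, we could merge this cycle into one blossom, and obtain a blossom tree on $T$ with fewer blossoms. Thus the blossoms are the components of $H[O]$.

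Let $F$ be the set of vertices of $U$ that have a neighbor in $O$. Then
$$\text{no factor of } U \text{ has a vertex of } F \text{ as an end of a triad.} \tag{2}$$
Indeed, suppose that a factor contains $(c,t,u)$, where $c$ is adjacent to $o\in O$. Adding the link $(o,c,t,u)$ and the blossom $\{u\}$ would enlarge $T$.

We now construct the part of $X$ that lies in $U$. Call $(M,X,\mathcal B)$ *admissible* if $M$ is a factor of $U$, $X\subseteq U$, $\mathcal B\subseteq M$, and the following hold.

- (A1) Each component $K$ of $H[X]$ has a base $b_K$ that is an end of a triad of $\mathcal B$, and $K-b_K$ is a union of triads of $M\setminus\mathcal B$.
- (A2) Every neighbor in $U$ of a vertex of $X$ lies in $X\cup V(\mathcal B)$.
- (A3) $H[X]$ has exactly $|\mathcal B|$ components.
- (A4) $V(H)-v$ has a factor for every $v\in X$.

Any factor of $U$ is admissible with $X$ and $\mathcal B$ empty. Choose an admissible $(M,X,\mathcal B)$ with $|\mathcal B|$ largest. We claim that $F\subseteq V(\mathcal B)$.

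Suppose that $c\in F\setminus V(\mathcal B)$. By (2), $c$ is the center of a triad $P=(x,c,y)\in M\setminus\mathcal B$. By (A1), there are two cases.

- In Case 1, $P$ is disjoint from $X$. Set $Z=U\setminus(X\cup V(\mathcal B))$ and $X_0=X$.
- In Case 2, $P$ lies in $K-b_K$ for a component $K$ of $H[X]$. Set $Z=K-b_K$ and $X_0=X\setminus K$.

In both cases, $Z$ is a union of triads of $M\setminus\mathcal B$, including $P$. By (A1) and (A2), no edge joins $Z$ to $X_0$. Moreover, every edge of $H[U]$ that leaves $Z$ or leaves $X_0$ ends in $V(\mathcal B)$.

Let $Z_1=Z\setminus\{c,y\}$. Since $Z_1-x$ has a factor, the induction hypothesis applies to $H[Z_1]$ and $x$. Let it give $(M_1,X_1,\mathcal B_1)$.

*Case 1.* Replace the triads of $M$ inside $Z$ by $P$ and $M_1$. Set
$$X'=X_0\cup X_1,\qquad \mathcal B'=\mathcal B\cup\mathcal B_1\cup\{P\}.$$
There are no edges between $X_0$ and $X_1$, so $H[X']$ has $|\mathcal B|+|\mathcal B_1|+1=|\mathcal B'|$ components. The base $x$ is an end of $P$, so (A1) holds. A neighbor of $X_1$ in $U$ lies in $X_1\cup V(\mathcal B_1)$, in $\{c,y\}$, or in $V(\mathcal B)$, so (A2) holds.

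For (A4), let $v\in X_1$, and let $o\in O$ be a neighbor of $c$. Combine a factor of $Z_1-v$, the triad $(o,c,y)$, the standard factor of $T-o$, and the triads of $M$ outside $Z$. This is a factor of $V(H)-v$. The new choice is thus admissible, contrary to the maximality of $|\mathcal B|$.

*Case 2.* No vertex $v\in X_1$ is adjacent to $y$. Otherwise, the triad $(v,y,c)$, a factor of $Z_1-v$, and the triads of $M$ outside $Z$ would contradict (2). Define
$$Z_2=\{y\}\cup\bigl(Z_1\setminus(X_1\cup V(\mathcal B_1))\bigr).$$
Then no edge joins $Z_2$ to $X_1$, and $Z_2-y$ is a union of triads of $M_1$. Apply the induction hypothesis to $H[Z_2]$ and $y$, obtaining $(M_2,X_2,\mathcal B_2)$.

Replace the triads of $M$ inside $Z$ by $P$, the triads of $M_1$ outside $Z_2$, and $M_2$. Set
$$X'=X_0\cup X_1\cup X_2,\qquad \mathcal B'=\mathcal B\cup\mathcal B_1\cup\mathcal B_2\cup\{P\}.$$
No edge joins two of the sets $X_0,X_1,X_2$. Hence the number of components of $H[X']$ is
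$$(|\mathcal B|-1)+(|\mathcal B_1|+1)+(|\mathcal B_2|+1)=|\mathcal B'|.$$
The bases $x$ and $y$ are the ends of $P$, so (A1) holds. Neighbors of $X_1$ are handled as in Case 1. A neighbor of $X_2$ in $U$ lies in $X_2\cup V(\mathcal B_2)$, in $V(\mathcal B_1)\cup\{c\}$, or in $V(\mathcal B)$, so (A2) holds. Finally, (A4) holds because $X'\subseteq X$. This again contradicts the maximality of $|\mathcal B|$, and proves the claim.

By the claim and (2), every vertex of $F$ is the center of a triad of $\mathcal B$. By (A1), none of them lies in $X$. Hence no edge joins $O$ to $X$.

Now add the standard factor of $T-a$ to $M$, add its link triads to $\mathcal B$, and add $O$ to $X$. Property 1 follows from the form of the standard factor. Property 2 holds because $T\cup F\subseteq X\cup V(\mathcal B)$. Property 3 holds because there is one more blossom than there are links. For $o\in O$, Property 4 follows by combining factors of $T-o$ and $U$. □

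**Theorem 4.** *Every graph $H$ has a vertex set $X$ with $\pi(H)\le\sigma(X)$.*

*Proof.* We use induction on $|V(H)|$. Among the partitions into $\pi(H)$ paths with at most three vertices, choose one with the most triads. Call its other paths *incomplete*. If there are none, then $\pi(H)=|V(H)|/3\le\sigma(V(H))$.

Otherwise, let $S$ be an incomplete path with the fewest vertices, and let $a\in S$. Let $H'$ be the graph induced by $a$ and all the triads. Apply Lemma 3 to $H'$ and $a$, obtaining $(M,X,\mathcal B)$.

No vertex $v\in X$ has a neighbor on an incomplete path $S'\ne S$. If it did, we could take a factor of $V(H')-v$, append $v$ to $S'$, and remove $a$ from $S$. If $|S|=1$, this reduces the number of paths. If $|S|=2$, then $|S'|=2$, and we keep the number of paths while gaining a triad. Both contradict our choice.

Hence $W=X\cup V(\mathcal B)\cup S$ contains all neighbors of $X$ in $H$. The set $W$ is partitioned by $S$, the triads of $\mathcal B$, and the triads of $M$ inside the sets $K-b_K$. By Property 3, the number of these paths is
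$$1+|\mathcal B|+\sum_K\frac{|K|-1}{3}=\sum_K\frac{|K|+2}{3}=\sigma(X).$$
By induction, there is a set $X'\subseteq V(H)\setminus W$ with $\pi(H-W)\le\sigma(X')$. No edge joins $X$ to $X'$. Therefore $\pi(H)\le\sigma(X)+\sigma(X')=\sigma(X\cup X')$. □

## 5 Estimation Algorithm for Capacity Three

In this section, $Q=3$, while the metric and the service times are arbitrary. For each set $S$ of one, two or three customers, let $\rho(S)$ be the least cost of a route servicing exactly $S$. By the triangle inequality, removing a customer from $S$ does not increase $\rho(S)$.

Let $\mathcal F_\lambda=\{S:\rho(S)\le\lambda\}$. We use the following system $LP(\lambda)$, with a variable $\xi_S\ge0$ for each $S\in\mathcal F_\lambda$:
$$\sum_{S\in\mathcal F_\lambda}\xi_S\le k, \tag{3}$$
$$\sum_{S\in\mathcal F_\lambda:\ S\cap U\ne\emptyset}\xi_S\ \ge\ \lceil|U|/3\rceil\qquad\text{for all }U\subseteq J. \tag{4}$$
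The constraints (4) are a form of the rounded capacity inequalities of vehicle routing.

**Algorithm 2** (Capacity three)**.**
Input: an instance $\mathcal I$ with $Q=3$.
Output: an estimate of $opt(\mathcal I)$.

1. Compute all the values $\rho(S)$.
2. Find the smallest $\lambda$ among them for which $LP(\lambda)$ is feasible.
3. Return $3\lambda$.

We first bound the running time.

**Lemma 4.** *The feasibility of $LP(\lambda)$ can be decided in polynomial time.*

*Proof.* There are $O(|J|^3)$ variables. By the ellipsoid method [8], it suffices to separate the constraints (4) in polynomial time. Given a rational $\xi\ge0$, the function
$$f(U)=3\sum_{S:\ S\cap U\neq\emptyset}\xi_S-|U|$$
is submodular. The constraints (4) require $f(U)$ to be at least $0$, $2$ and $1$ when $|U|$ is congruent to $0$, $1$ and $2$ modulo 3, respectively.

Nägele, Sudakov and Zenklusen [12, Theorem 1.1] proved that, for every fixed prime power $m$, an integer-valued submodular function can be minimized in polynomial time over the sets whose size has a given residue modulo $m$. After scaling $f$ to integers, three applications with $m=3$ find a violated constraint if there is one. □

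Theorem 4 gives the other ingredient.

**Lemma 5.** *If $LP(\lambda)$ is feasible, then $opt(\mathcal I)\le3\lambda$.*

*Proof.* Let $\xi$ be a solution. Applying (4) to single customers shows that $\rho(\{v\})\le\lambda$ for every $v\in J$. Let $H$ be the graph on $J$ in which $u$ and $v$ are adjacent if $\rho(\{u,v\})\le\lambda$.

Every $S\in\mathcal F_\lambda$ is a clique of $H$. Hence, for any $X\subseteq J$, it meets at most one component of $H[X]$. Summing (4) over these components and using (3) gives $\sigma(X)\le k$. By Theorem 4, $J$ can be partitioned into at most $k$ paths of $H$ with at most three vertices each.

A path with one or two vertices can be serviced at cost at most $\lambda$. A triad $(x,c,y)$ can be serviced at cost
$$[r(x)+h(x)]+[w(x,c)+h(c)]+[w(c,y)+h(y)].$$
The three brackets are at most $\rho(\{x\})$, $\rho(\{x,c\})$ and $\rho(\{c,y\})$, respectively. So the cost is at most $3\lambda$. □

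**Theorem 5.** *Algorithm 2 is a polynomial-time 3-estimation algorithm for the min-max CPCPST-MD with $Q=3$. Unless $\mathbf{NP}=\mathbf{P}$, no smaller constant factor is achievable in polynomial time.*

*Proof.* The running time follows from Lemma 4. The optimum is one of the values $\rho(S)$. Setting $\xi_S=1$ for the customer sets of an optimal solution, and $\xi_S=0$ otherwise, satisfies $LP(opt(\mathcal I))$. So Step 2 finds some $\lambda\le opt(\mathcal I)$. By Lemma 5,
$$opt(\mathcal I)\le3\lambda\le3\,opt(\mathcal I).$$
The second statement follows from Theorem 1. □

The routes in Lemma 5 are only shown to exist. Our proof of Lemma 3 uses extremal choices, and does not give a polynomial-time construction of them.

## 6 Extensions for Tours

Xu and Xu [16] suggested capacitated tour covers as a further subject. In the *tour version* of the min-max CPCPST-MD, each route must return to its starting depot, and the return counts toward its cost.

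**Theorem 6.** *For every fixed $Q\ge3$, it is NP-hard to approximate or estimate the tour version within any ratio less than 2, even in the Euclidean plane with $h=0$. For $Q=3$, the tour version has a polynomial-time 2-estimation algorithm for all metrics and service times.*

*Proof.* Use the instance of Theorem 1. A perfect matching gives tours of cost at most 2. Conversely, the customers on a tour of cost less than 4 are at distance less than 2 from one another. By facts (a) and (b), such a tour services at most one region and at most one gate, and if it services both, they are adjacent. The counting argument of Theorem 1 then gives a perfect matching.

For $Q=3$, define $\rho(S)$ by tours, and let Algorithm 2 return $2\lambda$. Only the cost of a triad $(x,c,y)$ in Lemma 5 needs a new bound. Since $\rho(\{c,y\})\le\lambda$, we have $2w(c,y)+h(y)\le\lambda$. Inserting $y$ after $c$ in a cheapest tour for $\{x,c\}$ therefore gives a tour of cost at most $2\lambda$. □

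## 7 Concluding Remarks

We have shown that, unless $\mathbf{NP}=\mathbf{P}$, the min-max CPCPST-MD admits no polynomial-time performance ratio less than 3, for any fixed $Q\ge3$. This holds in the Euclidean plane, and in general metrics it holds with a slightly larger fleet. The constant is exact for approximating bulk instances, and for estimating the optimum when $Q=3$. We have not determined the best ratio for unrestricted instances, where our lower bound of 3 stands against the upper bound of 7 in [17]. A natural next question is whether some larger capacity permits a lower bound above 3.
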